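\documentclass[11pt,onecolumn]{article}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}

\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}

\newcommand{\vx}{{\bf x}}
\newcommand{\va}{{\bf a}}
\newcommand{\ha}{\hat{\bf a}}
\newcommand{\ve}{{\bf e}}
\newcommand{\vd}{{\bf d}}
\newcommand{\vf}{{\bf f}}
\newcommand{\mP}{{\bf P}}
\newcommand{\mQ}{{\bf Q}}
\newcommand{\mI}{{\bf I}}
\newcommand{\mS}{{\bf S}}
\newcommand{\mA}{{\bf A}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{{\rm T}}
\newcommand{\e}{{\rm e}}
\newcommand{\gap}{{\rm gap}}

\begin{document}

\title{The Best Order of Data Reuse for Phase Retrieval\\ via the Kaczmarz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kaczmarz method for phase retrieval is slower when it reuses a finite set of measurements than when every iteration receives a fresh one.
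We ask how much of this slowdown is due to reuse itself and how much to the order of reuse.
For $\alpha n$ real Gaussian measurements in dimension $n$, write the decay of the squared error near the solution as $\exp(-(1-\Delta)t/n)$, so that fresh data give $\Delta=0$.
We first find the large-system learning curve of every data-independent order: it is the probability that a certain random stack is empty.
We then prove that, for large $\alpha$, the smallest possible loss $\Delta$ is $\e^{-\alpha}$ up to an absolute constant factor.
None of the usual orders attains it.
The loss is at least of order $\alpha^{-1}$ for random sampling, $\alpha^{-2}$ for random reshuffling, $\e^{-\alpha/2}$ for the cyclic order, and $\alpha\e^{-\alpha}$ for any two alternating permutations.
Three explicit permutations used in turn do attain it.
With high probability they do so for all iterations and all initial points in a ball of absolute radius, including points that depend on the data.
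\end{abstract}

\section{Introduction}

In real phase retrieval one seeks $\vx^*\in\mathbb{R}^n$, up to sign, given
\begin{equation}\label{problem}
y_r=|\langle\va_r,\vx^*\rangle|,\quad r=1,\ldots,m.
\end{equation}
The sensing vectors $\va_r\sim\mathcal N(0,\mI)$ are independent, and $m=\lfloor\alpha n\rfloor$ for a fixed sampling rate $\alpha$.

One of the cheapest solvers for \eqref{problem} is the Kaczmarz method \cite{wei}.
Each iteration selects one equation, takes its missing sign from the current estimate, and projects onto the resulting hyperplane.
If every iteration has a new sensing vector, that vector is independent of the estimate.
The dynamics are then known exactly as $n\to\infty$ \cite{lgl}, and near the solution the squared error after $t$ iterations is proportional to $\e^{-t/n}$.
When only $m$ measurements exist, they must be reused and this independence is lost.

\subsection{Motivation}

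Li, Jiao, and Gu \cite{ljg} studied this loss of independence when each equation is drawn uniformly at random.
Their experiments show convergence that is linear but visibly slower than $\e^{-t/n}$, even at $\alpha=12$.
They also mention the intuition that a measurement contributes less after it has been used.

Uniform sampling, however, often returns to a measurement shortly after its last use.
The observed slowdown therefore mixes the effect of having finitely many measurements with the effect of one particular way of reusing them.
To separate the two we allow any order.

\begin{defi}[Schedule]
A schedule is a sequence $w=(w_1,w_2,\ldots)$ in $\{1,\ldots,m\}$, given for each $n$, where $w_t$ is the measurement used in iteration $t$.
It may be random but is independent of the data.
We put $\gap(t)=t-s$, where $s<t$ is the previous time with $w_s=w_t$, and $\gap(t)=\infty$ if there is none.
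\end{defi}

Our question is \emph{how close a schedule on $\alpha n$ measurements can come to the rate of fresh data, and which schedules come closest.}
The natural guess is the cyclic order $1,\ldots,m,1,\ldots,m,\ldots$, because the measurements are exchangeable and this order always takes the one that has rested longest.
We show that the guess is wrong for large $\alpha$.

\subsection{Related Works}

\subsubsection{Linear convergence of an iterative phase retrieval algorithm with data reuse \cite{ljg}}

For uniform sampling and small errors, this paper places $n$ times the expected relative decrease of the squared error between approximately $(1-1/\sqrt\alpha)^2-3/\alpha$ and $(1+1/\sqrt\alpha)^2$.
The value $1$ of fresh data lies inside this interval, so the bounds do not decide whether reuse is slower or faster.
Local linear convergence under uniform sampling is also proved in \cite{tv,jg}.

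\subsubsection{SGD in the large \cite{paq} and High-dimensional learning dynamics of multi-pass SGD \cite{fw}}

These papers derive exact large-system equations for stochastic gradient descent with random sampling, for least squares and for multi-index models respectively.
They do not optimize over the order.

\subsubsection{Stochastic optimization under power-law spectra \cite{desa}}

This is the closest work in method.
De Sa, Ahle, Bulatov, and R\'e apply free probability to the linear Kaczmarz method with Gaussian rows.
At $m=n$ they obtain exact constants for uniform sampling, for alternating forward and backward passes, and for a single repeated permutation.
The last of these, which is the cyclic order, is the fastest of the three.

\subsubsection{Permutation-based SGD: Is random optimal? \cite{raj}}

This paper asks for the best permutations in terms of worst-case rates over classes of finite sums.
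Block-structured orders are studied for finite sums in \cite{ngu}.
Neither work concerns the distance from the fresh-data rate at a fixed sampling rate.

\subsection{Main Contribution}

We give the large-system learning curve near the solution for every schedule (Theorem \ref{thm1}).
Writing its decay as $\exp(-(1-\Delta)t/n)$, we prove the following bounds as $\alpha\to\infty$ (Theorems \ref{thm2} and \ref{thm3}).

\begin{center}
\begin{tabular}{ll}
\toprule
Schedule & Loss $\Delta$\\
\midrule
uniform sampling & $\ge 1/(1+\alpha)$\\
random reshuffling & $\ge (1-o(1))\,\alpha^{-2}$\\
one repeated permutation (cyclic order) & $\ge(1-o(1))\,\e^{-\alpha/2}$\\
any two alternating permutations & $\ge(1-o(1))\,\alpha\e^{-\alpha}$\\
every schedule & $\ge\e^{-\alpha}$\\
the three permutations of Algorithm \ref{alg} & $\le C_0\,\e^{-\alpha}$\\
\bottomrule
\end{tabular}
\end{center}

Reuse thus always costs something, but for large $\alpha$ almost all of the cost of uniform sampling is due to the order.
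The optimal loss is $\Theta(\e^{-\alpha})$, and three is the smallest number of permutations that attains it when they are used in turn.

Several of our tools are borrowed.
The stack introduced below is the heat-bath form of the Hecke algebra of a free product of copies of $\mathbb Z_2$, whose generators are known to yield free projections \cite{dym,gar}.
Diaconis and Ram \cite{dr} used Hecke algebras to analyze systematic scans of Markov chains.
Our monotonicity lemma is a simple relative of the censoring inequality of Peres and Winkler \cite{pw}, and Lemma \ref{lem-norm} adapts the argument of Haagerup \cite{haa}.

\subsection{Organization}

Section 2 describes the algorithm and the stack.
Section 3 states and proves the three theorems.
Section 4 concludes, and Section 5 contains the proofs of the lemmas.

\section{Preliminary}

We normalize $\|\vx^*\|=1$ and put $\ha_r=\va_r/\|\va_r\|$, $z_r=\ha_r^\T\vx^*$, and $\mP_r=\mI-\ha_r\ha_r^\T$.
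The letters $c,C$ denote positive absolute constants that may change from line to line.
``With high probability'' means with probability tending to one as $n\to\infty$, all other parameters being fixed.

\subsection{Phase Retrieval via Kaczmarz Method with a Schedule}

With ${\rm sgn}(0)=1$, the iteration is
\begin{equation}\label{iteration}
\vx_t=\vx_{t-1}+\frac{y_r\,{\rm sgn}(\va_r^\T\vx_{t-1})-\va_r^\T\vx_{t-1}}{\|\va_r\|^2}\va_r,\qquad r=w_t.
\end{equation}
Call iteration $t$ \emph{wrong} if ${\rm sgn}(\va_{w_t}^\T\vx_{t-1})\ne{\rm sgn}(z_{w_t})$.
The error $\ve_t=\vx_t-\vx^*$ satisfies
\begin{equation}\label{error}
\ve_t=\mP_{w_t}\ve_{t-1}+\kappa_t\ha_{w_t},
\end{equation}
where $\kappa_t=-2z_{w_t}$ at wrong iterations and $\kappa_t=0$ otherwise.
Put $u_t=\ha_{w_t}^\T\ve_{t-1}$.
At a wrong iteration $|z_{w_t}|\le|u_t|$.
For arbitrary numbers $\kappa_t$, recursion \eqref{error} gives
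\begin{equation}\label{energy}
\|\ve_t\|^2=\|\ve_{t-1}\|^2-u_t^2+\kappa_t^2.
\end{equation}

Algorithm \ref{alg} states the schedule that we will prove optimal up to a constant factor in the loss.
We call the indices visited in one execution of its line 4 a \emph{block}.
The blocks are visited cyclically, and the order inside each block is rotated by one third from one pass to the next.
A block has $\beta n+O(1)$ indices, where $\beta=\alpha/M\in[1,2]$.

\begin{algorithm}[t]
\caption{Phase retrieval via Kaczmarz method with the rotating schedule.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\{(\va_r,y_r)\}_{r\le m}$ with $\alpha\ge1$, and an initial point $\vx_0$.
\STATE Put $M=\lfloor\alpha\rfloor$. Split $\{1,\ldots,m\}$ into groups $G_{j,i}$, $1\le j\le M$, $i\in\mathbb Z/3\mathbb Z$, whose sizes differ by at most one.
\FOR{pass $i=0,1,2,\ldots$}
\FOR{$j=1,\ldots,M$}
\STATE Apply \eqref{iteration} to the indices of $G_{j,i}$, then $G_{j,i+1}$, then $G_{j,i+2}$, each in increasing order.
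\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The Stack of a Schedule}

We regard indices as letters and finite pieces of a schedule as words.
A word $v=v_1\cdots v_\ell$ has length $|v|=\ell$ and reversal $\bar v$, and we put $\mQ_v=\mP_{v_\ell}\cdots\mP_{v_1}$.

\begin{defi}[Stack]
Fix $p\in(0,1/2]$.
A stack is a word without equal adjacent letters, and its last letter is its top.
The stack \emph{reads} a letter $r$ as follows: if the top is $r$, it is removed; then, with probability $p$, the letter $r$ is pushed on top.
Let $\sP_v(g,h)$ be the probability that the stack $g$ becomes $h$ by reading the word $v$, and put
$$
R(v)=\sP_v(\emptyset,\emptyset),\qquad N(v)=R(v\bar v).
$$
For a schedule $w$ we write $N_t=N(w_1\cdots w_t)$, with $p=1/n$.
\end{defi}

Let $\pi(g)=(p/(1-p))^{|g|}$.
We view the kernels $\sP_v=\sP_{v_1}\cdots\sP_{v_\ell}$ as operators on $\ell^2(\pi)$ and put $\tau(X)=\langle1_\emptyset,X1_\emptyset\rangle$, so that $R(v)=\tau(\sP_v)$.

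\begin{lem}\label{lem-stack}
(a) The $\sP_r$ are freely independent orthogonal projections with $\tau(\sP_r)=1-p$, and $\tau$ is a faithful trace on the von Neumann algebra they generate.
In particular, $R$ is invariant under reversal and cyclic shifts, inserting one letter changes $R$ by at most $p$, and $R(v)=N(v)=(1-p)^{|v|}$ if the letters of $v$ are distinct.

(b) For every stack $g$ we have $\sP_v(g,\emptyset)\le R(v)$.
Consequently $R(v'vv'')\le R(v)$ for all words $v',v''$.
\end{lem}
\begin{proof}See Appendix \ref{app-stack}.\end{proof}

\subsection{Initialization}

For any fixed $\epsilon_0>0$, the truncated spectral method returns a point within $\epsilon_0$ of $\pm\vx^*$ with high probability, once $\alpha$ exceeds a constant depending on $\epsilon_0$ \cite{cc}.
We choose the sign of $\vx^*$ so that it is the solution nearer to $\vx_0$.
Our upper bound covers such data-dependent initial points.
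Our lower bounds concern initial points chosen without looking at the data.
Some restriction is needed there, since one iteration removes a sufficiently small error parallel to $\va_{w_1}$.

\section{Rigorous Analysis of Kaczmarz Method under Arbitrary Order of Data Reuse}

We begin with the learning curve of a general schedule.

\begin{thm}\label{thm1}
Fix $T$.
For each $n$ take a deterministic schedule, a time $t\le Tn$, and a deterministic initial point with $0<\|\ve_0\|\to0$.
Then
$$
\frac{\|\ve_t\|^2}{\|\ve_0\|^2}-N_t\longrightarrow0\quad\text{in probability.}
$$
\end{thm}

\begin{rem}
The initial error may tend to zero arbitrarily slowly, and a measurement may be used any number of times.
Random schedules are covered by conditioning.
We accordingly define the \emph{loss} of a schedule by
$$
\Delta=\liminf_{T\to\infty}\ \liminf_{n\to\infty}\ \Big(1+\frac1T\,\E\ln N_{\lfloor Tn\rfloor}\Big),
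$$
where the expectation is over the schedule.
Fresh data have $N_t=(1-1/n)^t$ and $\Delta=0$.
\end{rem}

\begin{proof}
There are three steps.
We first treat \eqref{error} without wrong signs, then prove a stability estimate, and finally use it to show that the wrong signs are negligible.

{\bf Step 1)}
Let $\vf_s=\mQ_{w_1\cdots w_s}\ve_0$.
Since $\mQ_v^\T\mQ_v=\mQ_{v\bar v}$, the next lemma gives the theorem with $\vf_t$ in place of $\ve_t$.

\begin{lem}\label{lem-trace}
Fix $T$ and let $p=1/n$.
Uniformly over words with $|v|\le Tn$ and unit vectors $\vf$ independent of $\mQ_v$, we have $\E|\vf^\T\mQ_v\vf-R(v)|\to0$.
\end{lem}
\begin{proof}See Appendix \ref{app-trace}.\end{proof}

{\bf Step 2)}
For a word $v$ and $\bm\lambda\in\mathbb R^{|v|}$, let $\lambda^{(r)}_s$ be the entry of $\bm\lambda$ at the last occurrence of $r$ up to time $s$, or zero if there is none.
Define a linear map and a norm by
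$$
({\bf H}\bm\lambda)_s=\sum_{r\ne v_s}\ha_{v_s}^\T\ha_r\,\lambda^{(r)}_s,\qquad
|\bm\lambda|_v^2=\sum_r\max_{s:\,v_s=r}\lambda_s^2 ,
$$
where $r$ runs over the letters of $v$.

\begin{lem}\label{lem-window}
Fix $\eta\in(0,1]$ and let $|v|\le\eta n$.
With high probability, $|{\bf H}\bm\lambda|_v\le C\sqrt\eta\,|\bm\lambda|_v$ for all $\bm\lambda$.
In particular, the strictly lower triangular part of the Gram matrix of at most $\eta n$ distinct vectors $\ha_r$ has norm at most $C\sqrt\eta$.
\end{lem}
\begin{proof}See Appendix \ref{app-window}.\end{proof}

Cut $w_1\cdots w_t$ into at most $C(T+1)$ windows, so short that with high probability each has $|{\bf H}\bm\lambda|_v\le|\bm\lambda|_v/18$, and its distinct vectors $\ha_r$ form a matrix of norm at most $2$.
We work on this event.

Consider any recursion $\vd_s=\mP_{w_s}\vd_{s-1}+\kappa_s\ha_{w_s}$ with $\vd_0=0$.
In a window $v$ that starts from the vector $\vd$, write $\vd_s=\vd-\sum_r\lambda_s^{(r)}\ha_r$, where $\lambda^{(r)}_s$ adds up the steps made along $-\ha_r$ in this window.
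Since $\ha_{w_s}^\T\vd_s=\kappa_s$, we have
\begin{equation}\label{window}
\bm\lambda={\bf b}-\bm\kappa,\qquad b_s:=\ha_{w_s}^\T\vd-({\bf H}\bm\lambda)_s .
\end{equation}
Suppose that for some $\sigma$,
\begin{equation}\label{hyp}
|\bm\kappa|_v\le8|{\bf b}|_v+\sigma\quad\text{in every window.}
\end{equation}
Then $|\bm\lambda|_v\le9|{\bf b}|_v+\sigma\le18\|\vd\|+|\bm\lambda|_v/2+\sigma$.
Hence $\|\vd_s\|\le\|\vd\|+2|\bm\lambda|_v\le73\|\vd\|+4\sigma$ throughout the window.
Passing from window to window, we find that \eqref{hyp} implies
\begin{equation}\label{stable}
\max_{s\le t}\|\vd_s\|\le C_T\,\sigma,
\end{equation}
where $C_T$ depends only on $T$.

{\bf Step 3)}
We use \eqref{stable} twice.
Let $\vf^{(r)}_s$ be defined like $\vf_s$ with all factors $\mP_r$ omitted.
It is independent of $\ha_r$.
Put $F_r=\max_{s\le t:\,w_s=r}|\ha_r^\T\vf^{(r)}_{s-1}|$.
The difference $\vf_s-\vf_s^{(r)}$ obeys the recursion of Step 2, with $\kappa_s=-\ha_r^\T\vf_{s-1}^{(r)}$ if $w_s=r$ and $\kappa_s=0$ otherwise.
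So \eqref{hyp} holds with $\sigma=F_r$, and
$$
|\ha_r^\T\vf_{s-1}|\le(1+C_T)F_r\quad\text{whenever }w_s=r.
$$

Next take $\vd_s=\ve_s-\vf_s$, with the $\kappa_s$ of \eqref{error}.
Let $s$ be the first wrong use of $r$ in some window.
Then $\ha_r^\T\vd_{s-1}=b_s-\lambda^{(r)}_{s-1}$.
By \eqref{window}, $\lambda_{s-1}^{(r)}$ is either zero or the entry of $\bf b$ at the previous use of $r$.
Let $b^{(r)}$ be the largest $|b_{s'}|$ over the uses of $r$ in the window.
We obtain
$$
|z_r|\le|u_s|\le(1+C_T)F_r+2b^{(r)} .
$$
Thus $|z_r|\le4b^{(r)}$ or $|z_r|\le C_T'F_r$, where $C_T'=2(1+C_T)$.
As $|\kappa_{s'}|\le2|z_r|$ at all uses of $r$, condition \eqref{hyp} holds with
$$
\sigma^2=4\sum_rz_r^2\,\mathbb I(|z_r|\le C_T'F_r)\le4\sum_r(C_T'F_r)^{9/4}|z_r|^{-1/4}.
$$
If $r$ is used $k_r\ge1$ times, independence gives $\E F_r^{9/2}\le Ck_r(\|\ve_0\|^2/n)^{9/4}$.
Also $\E|z_r|^{-1/2}\le Cn^{1/4}$.
The Cauchy--Schwarz inequality and $\sum_rk_r\le Tn$ yield $\E\sigma^2=O(\|\ve_0\|^{9/4})$.
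By \eqref{stable}, $\|\ve_t-\vf_t\|/\|\ve_0\|\to0$ in probability.
\end{proof}

We now use the stack to bound the loss from below.

\begin{thm}\label{thm2}
For every schedule and every $t\ge1$,
\begin{equation}\label{innovation}
\frac{N_{t-1}-N_t}{N_{t-1}}\le\frac1n\Big(1-\Big(1-\frac1n\Big)^{\gap(t)-1}\Big).
\end{equation}
Moreover, for every $\alpha>0$:
\begin{enumerate}
\item[(a)] every schedule has $\Delta\ge\e^{-\alpha}$;
\item[(b)] independent uniform sampling has $\Delta\ge1/(1+\alpha)$;
\item[(c)] an independent uniform permutation in each pass gives $\Delta\ge(1-\e^{-\alpha})^2/\alpha^2$;
\item[(d)] for each fixed integer $k\ge1$, every schedule of period $km$ has $\Delta\ge\rho\,\e^{-k\alpha\rho/2}$, where $\rho=(1+(k-1)\alpha)\,\e^{-k\alpha/2}$.
\end{enumerate}
\end{thm}

\begin{rem}
Inequality \eqref{innovation} makes the intuition of \cite{ljg} precise near the solution.
On the limiting learning curve, a measurement last used $xn$ iterations ago is worth at most $1-\e^{-x}$ fresh ones, whatever the rest of the schedule is.
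The cases $k=1,2$ of (d) give the third and fourth rows of the table.
\end{rem}

\begin{proof}
We prove \eqref{innovation}, deduce (a)--(c), and then treat periodic schedules.

{\bf Step 1)}
This step is valid for every $p$.
Let $v=w_1\cdots w_{t-1}$ and $r=w_t$.
By Lemma \ref{lem-stack}(a) and $\sP_r^2=\sP_r$,
$$
N(vr)=R(r\bar vv)=(1-p)N(v)+p\,\sP_{\bar vv}(r,\emptyset).
$$
If $\gap(t)<\infty$, write $\bar vv=v'rv''$, where $v'$ has length $\gap(t)-1$ and does not contain $r$.
With probability $(1-p)^{|v'|}$ nothing is pushed while $v'$ is read, and the stack is still $r$.
The stacks $r$ and $\emptyset$ react identically to the letter $r$.
By Lemma \ref{lem-stack}(b),
$$
\sP_{\bar vv}(r,\emptyset)\ge(1-p)^{|v'|}R(rv'')\ge(1-p)^{|v'|}N(v).
$$
This proves \eqref{innovation}.

{\bf Step 2)}
For $t=\lfloor Tn\rfloor$, inequality \eqref{innovation} gives
$$
T+\ln N_t\ge\frac1n\sum_{s\le t}\e^{-\gap(s)/n}-o(1).
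$$
At least $t-m$ of the gaps are finite, and the finite gaps add up to at most $mt$.
For $T>\alpha$, Jensen's inequality bounds the right side below by $(T-\alpha)\e^{-\alpha T/(T-\alpha)}-o(1)$.
This proves (a).

Let $s$ be uniform in $\{1,\ldots,t\}$, and let $n\to\infty$ and then $T\to\infty$.
In case (b), $\gap(s)/n$ converges in law to an exponential variable of mean $\alpha$.
In case (c), it converges to a sum of two independent uniform variables on $[0,\alpha]$.
The stated bounds are the Laplace transforms of these laws at $1$.

{\bf Step 3)}
Let the period be $\ell=km$.
Write $W_t=w_1\cdots w_t$ and $\Gamma(t,s)=R(\bar W_tW_s)=\Gamma(s,t)$, so that $\Gamma(t,t)=N_t$.
Let $t\ge\ell$, $s\in\{t,t-\ell\}$, and $r=w_{t+1}=w_{s+1}$.
As in Step 1,
$$
\Gamma(t+1,s+1)=(1-p)\Gamma(t,s)+p\,\sP_{\bar W_tW_s}(r,\emptyset).
$$
The first $\ell$ letters of $\bar W_t$ end with $r$.
They empty the stack $r$ if nothing is pushed.
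They also empty it if there is exactly one push, at a position whose letter occurs again later among these $\ell$ letters.
There are at least $\ell-m$ such positions.
With $\omega=(1-p)^\ell(1+(\ell-m)p)\le1$, it follows that
$$
\Gamma(t+1,s+1)\ge(1-p)\Gamma(t,s)+p\,\omega\,\Gamma(t-\ell,s).
$$
Let $\zeta\in(1-p,1]$ solve $\zeta=1-p+p\omega\zeta^{-\ell/2}$.
We have $N_t\ge(1-p)^\ell$ for $t\le\ell$, and $\Gamma(\ell,0)\ge(1-p)^\ell$.
Induction on $t\ge\ell$ gives
$$
N_t\ge(1-p)^\ell\zeta^t,\qquad\Gamma(t,t-\ell)\ge(1-p)^\ell\zeta^{t-\ell/2}.
$$
As $n\to\infty$, the number $n(\zeta-1+p)$ tends to the root $x$ of $x=\rho\,\e^{-k\alpha x/2}$.
Therefore $\Delta\ge x$.
Since $x\le\rho$, we have $x\ge\rho\,\e^{-k\alpha\rho/2}$.
\end{proof}

Step 3 shows what slows the cyclic order down.
The current error and the error one pass earlier are acted on by the same projections, so their correlation keeps building up.
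Rotating the blocks makes this correlation decay while keeping all gaps within $2n$ of $m$.

\begin{thm}\label{thm3}
There are absolute constants $\alpha_0,\epsilon_0,C_0>0$ such that the following holds for each $\alpha\ge\alpha_0$, with a constant $C_\alpha$ depending only on $\alpha$.
With high probability, Algorithm \ref{alg} satisfies
\begin{equation}\label{main}
\|\ve_t\|^2\le C_\alpha\exp\Big(-\big(1-C_0\e^{-\alpha}\big)\frac tn\Big)\|\ve_0\|^2
\end{equation}
simultaneously for all $t\ge0$ and all $\vx_0$ with $\|\ve_0\|\le\epsilon_0$.
Consequently,
$$
\e^{-\alpha}\le\inf_w\Delta\le C_0\,\e^{-\alpha}.
$$
\end{thm}

\begin{rem}
The only randomness in \eqref{main} is in the data.
The initial point may depend on the data, and we do not assume that the iterates remain near $\vx^*$.
We have not optimized the constants, and the proof gives a large $\alpha_0$.
\end{rem}

\begin{proof}
The last claim follows from \eqref{main} and Theorems \ref{thm1} and \ref{thm2}.
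We prove \eqref{main} in five steps.
The first two bound $R$ and $N$ for the rotating schedule.
The third passes to operator norms, the fourth controls the wrong signs, and the fifth extends the estimate to all times.

{\bf Step 1)}
Consider an idealized rotating schedule in which every group has exactly $k$ letters.
Let the stack parameter $p\le1/2$ be such that
$$
\theta:=(1-p)^{3k}\in[1/10,\,2/5].
$$
Let $B_t$ be the $t$th block, as a word, and put $V_t=B_1\cdots B_t$, $R_t=R(V_t)$, and $D_t=N(V_t)$.
Any $t$ consecutive blocks equal $V_t$ after renaming letters.
By Step 1 of the previous proof, $D_{t+1}\ge\theta D_t$.
Put
$$
\varepsilon=\theta^{M/2},\qquad K=8000M,
$$
and take $\alpha_0$ so large that $K^2(2/5)^{M/2}\le1/2$. In particular $K^2\varepsilon\le1/2$.

Let $z$ be a word in the letters of one block, and let $v$ be a concatenation of blocks and reversed blocks.
We claim that
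\begin{equation}\label{loop}
R(zv)\le R(z)R(v)+\theta^{-1}\sum_{v=v'Bv''}R(v')R(v''),
\end{equation}
where $B$ runs over those blocks of the concatenation that contain the letters of $z$.
The first term accounts for the runs in which the stack is empty after $z$.
In the other runs its bottom letter comes from $z$, so it can next become empty only during one of these blocks $B$.
If it is empty at some time during $B$, it stays empty to the end of $B$ with probability at least $\theta$.
The probability that it is empty during $B$ is therefore at most $\theta^{-1}R(zv'B)\le\theta^{-1}R(v')$.
Whatever the stack is after $B$, it is empty after $v''$ with probability at most $R(v'')$, by Lemma \ref{lem-stack}(b).
This proves \eqref{loop}.

Apply \eqref{loop} with $z=B_1$.
For $\tilde R_t=\theta^{-t}R_t$ it gives
$$
\tilde R_{t+1}\le\tilde R_t+\theta^{-3}\sum_{1\le j\le t/M}\tilde R_{jM-1}\tilde R_{t-jM}.
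$$
So $\rho_i=\max_{t\le iM}\tilde R_t$ satisfies $\rho_1=1$ and $\rho_{i+1}\le2000M\sum_{j=1}^i\rho_j\rho_{i+1-j}$.
The $i$th Catalan number is at most $4^i$, and hence
\begin{equation}\label{Rbound}
R_t\le K^{i-1}\theta^t\quad\text{for }t\le iM,\ i\ge1.
\end{equation}

{\bf Step 2)}
Define the correlation
$$
\gamma(s,t)=\frac{R(\bar V_sV_t)}{\sqrt{D_sD_t}}=\gamma(t,s),
$$
and set it to zero if an argument is negative.
By the Cauchy--Schwarz inequality for $\tau$, it lies in $[0,1]$.

Let $t=s+iM$ with $i\in\{0,1,2\}$.
By a cyclic shift, $R(\bar V_{s+1}V_{t+1})=R(z\bar V_sV_t)$ with $z=B_{t+1}\bar B_{s+1}$.
The blocks that enter \eqref{loop} are $\bar B_{s+1-jM}$ and $B_{t+1-jM}$ for $j\ge1$.
Their terms are $R_{jM-1}R(\bar V_{s-jM}V_t)$ and $R(\bar V_sV_{t-jM})R_{jM-1}$.
Using \eqref{Rbound} and $D_{l-jM}\le\varepsilon^{-2j}D_l$, we get
\begin{equation}\label{corr}
\frac{R(\bar V_{s+1}V_{t+1})}{\sqrt{D_sD_t}}\le R(z)\gamma(s,t)+\theta^{-2}\sum_{j\ge1}K^{j-1}\varepsilon^j\big(\gamma(s-jM,t)+\gamma(s,t-jM)\big).
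\end{equation}

The rotation enters through $R(z)$.
For $i=1,2$, the blocks $B_{t+1}$ and $B_{s+1}$ have the forms $vv'$ and $v'v$, where one of $v,v'$ is one group and the other consists of two groups.
Thus $z=vv'\bar v\bar v'$.
If $\{X_1,X_2\}$ is free from $\{Y_1,Y_2\}$, then \cite{ns}
\begin{align*}
\tau(X_1Y_1X_2Y_2)={}&\tau(X_1X_2)\tau(Y_1)\tau(Y_2)+\tau(X_1)\tau(X_2)\tau(Y_1Y_2)\\
&-\tau(X_1)\tau(X_2)\tau(Y_1)\tau(Y_2).
\end{align*}
Together with Lemma \ref{lem-stack}(a), this yields
$$
R(z)=\theta\big(1-(1-\theta^{1/3})(1-\theta^{2/3})\big)\le0.9\,\theta .
$$
Since $D_{s+1}D_{t+1}\ge\theta^2D_sD_t$, inequality \eqref{corr} gives $\gamma(s+1,t+1)\le0.9\,\gamma(s,t)+C\varepsilon$.
Initially $\gamma(0,iM)=R_{iM}/\sqrt{D_{iM}}\le K^{i-1}\varepsilon^i\le\varepsilon$.
Therefore
$$
\gamma(s,s+M)\le C\varepsilon,\qquad\gamma(s,s+2M)\le C\varepsilon\quad\text{for all }s.
$$

Now take $i=0$ in \eqref{corr}, where $R(z)=\theta$.
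The terms $j=1,2$ are at most $C\varepsilon^2$ by the last display.
The terms $j\ge3$ add up to at most $CK^2\varepsilon^3\le C\varepsilon^2$.
Hence, for an absolute constant $C_1$,
\begin{equation}\label{Dbound}
D_t\le\nu^t,\qquad\nu:=\theta(1+C_1\theta^M).
\end{equation}
We increase $\alpha_0$ so that $\nu\le1/2$.

{\bf Step 3)}
Bound \eqref{Dbound} describes a typical initial error.
Two lemmas turn it into a bound for all initial errors.

\begin{lem}\label{lem-norm}
In the setting of Step 1, $\|\sP_{V_L}\|\le CL^2\max_{1\le l\le L}\sqrt{D_lD_{L+1-l}}$.
\end{lem}
\begin{proof}See Appendix \ref{app-norm}.\end{proof}

\begin{lem}\label{lem-transfer}
Fix $L$ and a sufficiently large $k$, and put $p=\beta/(3k)$.
With high probability, every word $v$ made of $L$ consecutive blocks of Algorithm \ref{alg} satisfies $\|\mQ_v\|\le\|\sP_{V_L}\|+C\sqrt p$.
\end{lem}
\begin{proof}See Appendix \ref{app-transfer}.\end{proof}

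As $k\to\infty$ we have $\theta\to\e^{-\beta}$.
From now on $\theta=\e^{-\beta}$, so that $\varepsilon^2=\e^{-\alpha}$ and $\nu=\e^{-\beta}(1+C_1\e^{-\alpha})$.
Fix $L$ and choose $k$ large.
With high probability,
\begin{equation}\label{Qbound}
\|\mQ_v\|\le CL^2\nu^{l/2}\quad\text{whenever $v$ consists of $l\le L$ consecutive blocks.}
\end{equation}

{\bf Step 4)}
Fix one of the $3M$ words made of $L$ consecutive blocks.
Number its iterations from $1$; there are at most $3Ln$ of them.
Let $\ve_0$ be the error at its beginning, and let $l(t)\in\{1,\ldots,L\}$ be the block of iteration $t$.
By \eqref{error}, the vector ${\bf u}=(u_t)$ equals ${\bf u}^0+\bm\Phi\bm\kappa$.
Here ${\bf u}^0$ is its value when $\bm\kappa=0$, and $\bm\Phi$ is strictly lower triangular with
$$
\Phi_{ts}=\ha_{w_t}^\T\mP_{w_{t-1}}\cdots\mP_{w_{s+1}}\ha_{w_s},\quad s<t.
$$
We use the weighted norm $\|\bm\xi\|_*^2=\sum_t\nu^{-l(t)}\xi_t^2$.
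Applying \eqref{energy} in each block and then \eqref{Qbound}, we get $\|{\bf u}^0\|_*\le CL^{5/2}\|\ve_0\|$.

If $w_t\ne w_s$, then $\E\Phi_{ts}=0$, by the symmetry $\ha_{w_t}\to-\ha_{w_t}$.
Suppose $w_t=w_s=r$, with the two uses $j$ passes apart.
Expand the $j-1$ intermediate factors $\mP_r=\mI-\ha_r\ha_r^\T$.
This gives $2^{j-1}$ signed products of quadratic forms $\ha_r^\T\mQ_v\ha_r$ in which $v$ does not contain $r$.
Each such $v$ lies between two uses of $r$ that are some number $h$ of passes apart, and the numbers $h$ in a product add up to $j$.
After a bounded number of letters are inserted or deleted, $v$ contains $hM-1$ consecutive blocks of an idealized schedule.
With $p=1/n$, Lemma \ref{lem-stack} and \eqref{Rbound} give $R(v)\le(K\varepsilon^2)^h+o(1)$.
Lemma \ref{lem-trace} then gives, uniformly in $s$ and $t$,
$$
|\E\Phi_{ts}|\le(2K\varepsilon^2)^j+o(1).
$$
For each $j$ there is at most one such entry in each row and column, and the weights multiply it by $\nu^{-jM/2}\le\varepsilon^{-j}$.
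So $\E\bm\Phi$ has norm at most $\sum_{j\ge1}(2K\varepsilon)^j+o(1)\le1/8$ with respect to $\|\cdot\|_*$.

\begin{lem}\label{lem-sparse}
There is $\delta>0$, depending only on $L$, such that with high probability $\|(\bm\Phi-\E\bm\Phi)_{\mathcal I\mathcal I}\|\le10^{-L-1}$ for all sets $\mathcal I$ of at most $\delta n$ iterations.
\end{lem}
\begin{proof}See Appendix \ref{app-sparse}.\end{proof}

As $\nu\ge1/10$, all these submatrices $\bm\Phi_{\mathcal I\mathcal I}$ have norm at most $1/4$ with respect to $\|\cdot\|_*$.
Let $\mathcal I$ be the set of wrong iterations, or the first $\lfloor\delta n\rfloor$ of them if there are more.
On $\mathcal I$ we have $|\kappa_t|\le2|u_t|$ and ${\bf u}_{\mathcal I}={\bf u}^0_{\mathcal I}+\bm\Phi_{\mathcal I\mathcal I}\bm\kappa_{\mathcal I}$.
It follows that
\begin{equation}\label{kicks}
\|\bm\kappa_{\mathcal I}\|_*\le4\|{\bf u}^0\|_*\le CL^{5/2}\|\ve_0\|.
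\end{equation}

Since $\mathbb P(\sqrt n|z_r|\le x)\le x$, with high probability at most $\delta n/2$ of the iterations have $\sqrt n|z_{w_t}|\le\delta/(12L)$.
If $|\mathcal I|=\lfloor\delta n\rfloor$, this gives
$$
\|\bm\kappa_{\mathcal I}\|_*^2\ge4\sum_{t\in\mathcal I}z_{w_t}^2\ge c\,\delta^3/L^2.
$$
This contradicts \eqref{kicks} when $\|\ve_0\|\le\epsilon(L)$, for some $\epsilon(L)>0$ depending only on $L$.
For such $\ve_0$, the set $\mathcal I$ therefore contains all wrong iterations, and \eqref{kicks} bounds $\|\bm\kappa\|_*$.

By \eqref{energy}, the terms $\kappa_t$ of block $l$ contribute a vector of norm at most $\nu^{l/2}\|\bm\kappa\|_*$ to the error at any time in that block.
The later projections act on this vector, and on $\ve_0$, as in \eqref{Qbound}.
Adding these contributions, we obtain an absolute constant $C_2$ such that
\begin{equation}\label{stretch}
\|\ve_t\|\le C_2L^6\nu^{l(t)/2}\|\ve_0\|\quad\text{whenever }\|\ve_0\|\le\epsilon(L).
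\end{equation}
The events used here do not depend on $\ve_0$.
So with high probability \eqref{stretch} holds for all such $\ve_0$ and all $3M$ words.

{\bf Step 5)}
Choose an absolute $L_0$ with $C_2L_0^62^{-L_0/2}\le1/2$, and put $\epsilon_0=\epsilon(L_0)$.
Choose $L_1$, depending on $\alpha$, with $(C_2L_1^6)^2\le\exp(L_1\e^{-\alpha})$.
Assume \eqref{stretch} for both $L_0$ and $L_1$.

If $\|\ve_0\|\le\epsilon_0$, the error is halved by every $L_0$ blocks.
After a number of blocks depending only on $\alpha$, it is below $\epsilon(L_1)$.
From then on, every $L_1$ blocks multiply the squared error by at most
$$
\nu^{L_1}\exp(L_1\e^{-\alpha})\le\exp\big(-\beta L_1(1-C_0\e^{-\alpha})\big),\qquad C_0=C_1+1.
$$
Intermediate times are covered by \eqref{stretch}.
The first $l$ blocks contain at most $\beta nl+m$ iterations, so \eqref{main} follows.
\end{proof}

\section{Conclusion}

Near the solution, no data-independent order of reuse matches fresh measurements, and the best one loses a fraction $\Theta(\e^{-\alpha})$ of the rate.
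For large $\alpha$ the cyclic order is not the best, and three permutations used in turn are needed and enough to reach this order of loss.
In absolute terms the gain over the cyclic order is small; the large gain is over random sampling.
Our lower bounds let $n\to\infty$ before $t/n\to\infty$, whereas the upper bound holds for all $t$.
We have not determined the best constant in front of $\e^{-\alpha}$, nor whether the cyclic order is optimal for small $\alpha$.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem-stack}}\label{app-stack}

(a) The pairs $\{g,gr\}$, where the top of $g$ is not $r$, partition the set of stacks.
On such a pair, $\sP_rf$ is the constant $(1-p)f(g)+pf(gr)$, which is the $\pi$-average of $f$.
So $\sP_r$ is an orthogonal projection with $\tau(\sP_r)=1-p$, and
$$
(\sP_r-(1-p))1_g=(1-p)1_{gr}.
$$
A nonempty product of these centered operators with distinct adjacent letters maps $1_\emptyset$ to a multiple of $1_g$ with $g\ne\emptyset$.
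Its value under $\tau$ is zero, which is free independence.
A state that is tracial on free subalgebras is tracial on the algebra they generate \cite{ns}.
The display also shows that $1_\emptyset$ is a cyclic vector, so the trace is faithful on the von Neumann algebra.
The other claims follow from $\sP_{\bar v}=\sP_v^*$, from $|\tau((1-\sP_r)X)|\le p\|X\|$, and from $\tau(XY)=\tau(X)\tau(Y)$ for free $X,Y$.

(b) Let two stacks $h,g$ read $r$ with the same coin, and suppose $h$ is a subsequence of $g$.
After the removal step $h$ does not end in $r$, so it is still a subsequence of $g$ when a top $r$ is removed from $g$.
Pushing $r$ on both preserves the relation.
Start with $h=\emptyset$.
Whenever the stack started from $g$ is empty, so is the other one.
This gives $\sP_v(g,\emptyset)\le R(v)$, and hence $R(v'vv'')=R(v''v'v)\le R(v)$. \qed

\subsection{Proof of Lemma \ref{lem-trace}}\label{app-trace}

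We need two known facts.
First, if $X,Y$ are free projections with $\tau(X)+\tau(Y)\ge1$, the projection onto the intersection of their ranges has trace $\tau(X)+\tau(Y)-1$ \cite{vdn}.
The second is Voiculescu's asymptotic freeness in its orthogonal version.

\begin{lem}[\cite{cs}]\label{lem-free}
Take a fixed number of independent, uniformly distributed orthogonal projections in $\mathbb R^n$ whose normalized traces converge.
The normalized trace of any fixed word in them converges in probability to the trace of that word in free projections with the limiting traces.
\end{lem}

The law of the contraction $\mQ_v$ is invariant under rotations.
We may thus take $\vf$ uniform on the sphere, and then $\E(\vf^\T\mQ_v\vf-n^{-1}{\rm tr}\,\mQ_v)^2\le C/n$.
It suffices to show that $n^{-1}{\rm tr}\,\mQ_v-R(v)\to0$ in probability along every sequence of words.

We argue in two models at once: the matrices $\mP_r$ with $\tau=n^{-1}\E\,{\rm tr}$, and the operators $\sP_r$.
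Write $\|X\|_2^2=\tau(X^*X)$.
For a set $\mathcal S$ of at most $n$ letters, let $\Pi_{\mathcal S}$ project onto the intersection of the corresponding ranges.
In both models $\tau(\Pi_{\mathcal S})=1-|\mathcal S|/n$.
In both models, $\|\Pi_{\mathcal S}X\|_2^2=\tau(\Pi_{\mathcal S})\|X\|_2^2$ if $X$ involves no letter of $\mathcal S$.

Fix $J>2T$ and cut $v$ into $J$ windows of length at most $\eta n$, where $\eta=2T/J$.
Let $\mathcal S_j$ be the set of letters in window $j$, and put $\Pi_j=\Pi_{\mathcal S_j}$ and $\Pi_j^\perp=1-\Pi_j$.
Sort the letters of $v$ into at most $2^J$ classes according to the set of windows in which they occur.
Let $X_j$ be either the product of projections over window $j$, or the product of $\Pi_{\mathcal C}$ over the classes $\mathcal C\subset\mathcal S_j$ in a fixed order.

For both choices, $X_j=\Pi_j+E_j$ with $E_j=\Pi_j^\perp E_j\Pi_j^\perp$.
A factor with new letters multiplies $\|\cdot\|_2^2$ by its trace, and the other factors do not increase it.
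With $x=|\mathcal S_j|/n$, this gives
$$
\|E_j\|_2^2=\|X_j\|_2^2-\tau(\Pi_j)\le\e^{-x}-(1-x)\le\eta^2 .
$$
Put $U_j=\Pi_J\cdots\Pi_{j+1}\Pi_j^\perp$.
By telescoping,
\begin{equation}\label{tele}
X_J\cdots X_1-\Pi_J\cdots\Pi_1=\sum_jU_jE_jX_{j-1}\cdots X_1,\qquad\sum_jU_jU_j^*\le1.
\end{equation}
The difference therefore has squared $\|\cdot\|_2$-norm at most $\sum_j\|E_j\|_2^2\le4T^2/J$.

So in each model the product over $v$ is within $4T/\sqrt J$ of the same word in the class projections, and the length of this word is bounded in terms of $J$.
Pass to a subsequence along which the class sizes divided by $n$ converge.
The class projections are independent and uniform in the first model, and free with the same traces in the second.
Apply Lemma \ref{lem-free} and let $J\to\infty$. \qed

\subsection{Proof of Lemma \ref{lem-window}}\label{app-window}

With high probability $\|\va_r\|\ge\sqrt n/2$ for all letters of $v$.
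At the cost of a factor $4$, we may thus replace $\ha_r$ by $\va_r/\sqrt n$.
The norm $|{\bf H}\bm\lambda|_v$ is the maximum of $\sum_r\xi_r({\bf H}\bm\lambda)_{s_r}$ over Euclidean unit vectors $\bm\xi$ and over choices of one occurrence $s_r$ of each letter.
There are at most $2^{|v|}$ such choices.

Fix a choice, $\bm\xi$, and $\bm\lambda$ with $|\bm\lambda|_v\le1$.
The sum equals $n^{-1}\sum_{r\ne r'}A_{rr'}\va_r^\T\va_{r'}$, where $A_{rr'}=\xi_r\lambda^{(r')}_{s_r}$ and $\sum A_{rr'}^2\le1$.
This is a centered Gaussian quadratic form whose matrix has Frobenius norm at most $n^{-1/2}$ and operator norm at most $1/n$.
By the Hanson--Wright inequality \cite{ver}, it exceeds $x$ with probability at most $2\exp(-cn\min(x^2,x))$.

Take $x=C\sqrt\eta$.
A union bound over the choices and over $1/4$-nets of the two unit balls, each of size at most $9^{|v|}$, proves the first claim.
If the letters are distinct, $|\cdot|_v$ is the Euclidean norm and $\bf H$ is the strictly lower triangular part of the Gram matrix. \qed

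\subsection{Proof of Lemma \ref{lem-norm}}\label{app-norm}

For a word $v$ put
$$
\phi_v(g)=\frac{\sP_v(\emptyset,g)}{\sqrt{\pi(g)}}=\sqrt{\pi(g)}\,\sP_{\bar v}(g,\emptyset).
$$
In the unweighted $\ell^2$ norm, $\|\phi_v\|^2=N(v)=N(\bar v)$.

Consider a run from $g$ to $h$ while $V_L$ is read, and let $o$ be the shortest stack in the run.
All stacks in the run begin with $o$; write $g=og'$ and $h=oh'$.
Deleting $o$ gives a run from $g'$ to $h'$ that visits $\emptyset$.
Its probability is no smaller than that of the original run.
Indeed, the only transition that changes is staying at $o$ while the top of $o$ is read, and its probability rises from $p$ to $1-p$.

Suppose the new run visits $\emptyset$ during $B_l$, endpoints included.
An empty stack stays empty through any part of a block with probability at least $\theta$.
So such a visit has probability at most $\theta^{-1}\sP_{V_l}(g',\emptyset)$.
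From the first such visit, $h'$ is reached at the end with probability at most $\theta^{-1}\sP_{B_l\cdots B_L}(\emptyset,h')$.
Therefore
$$
\sqrt{\frac{\pi(g)}{\pi(h)}}\,\sP_{V_L}(g,h)\le\theta^{-2}\sum_{l=1}^L\ \sum_{g=og',\,h=oh'}\phi_{\bar V_l}(g')\,\phi_{B_l\cdots B_L}(h').
$$
The matrix on the left has nonnegative entries, and its unweighted operator norm is $\|\sP_{V_L}\|$.

Let $\phi^{[d]}$ be the restriction of $\phi$ to stacks of length $d$.
For fixed $l$, $|g'|=d$, and $|h'|=d'$, the matrix on the right is a direct sum over $o$ of matrices of rank at most one.
Apart from the factor $\theta^{-2}$, its norm is at most $\|\phi^{[d]}_{\bar V_l}\|\,\|\phi^{[d']}_{B_l\cdots B_L}\|$.

It remains to sum over $d$ and $d'$.
Let $v$ be either of the two words.
Then $p|v|\le3L$, since $\theta\ge1/10$.
We have $\phi_v(g)^2\le\sP_v(\emptyset,g)$, and a stack of length $d$ requires $d$ pushes.
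Thus $\|\phi_v^{[d]}\|^2\le(3L)^d/d!\le4^{-d}$ for $d\ge33L$.
Since $\|\phi_v\|^2\ge10^{-L}$, the Cauchy--Schwarz inequality gives
$$
\sum_d\|\phi_v^{[d]}\|\le(\sqrt{33L}+1)\|\phi_v\|.
$$
Summing over $d$, $d'$, and $l$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem-transfer}}\label{app-transfer}

A tuple of matrices \emph{converges strongly} if the normalized trace and the norm of each polynomial in them converge to those of a limit tuple in a $C^*$-algebra with a faithful trace.

\begin{lem}[{\cite[Section 4.2]{fsw}}]\label{lem-strong}
Take a fixed number of independent normalized GOE matrices, together with a strongly convergent tuple of deterministic matrices.
Almost surely the combined tuple converges strongly.
The GOE matrices tend to free semicircular elements that are free from the limit of the deterministic ones.
\end{lem}

Split each group into $k$ consecutive pieces of $pn+O(1)$ indices.
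For a piece, let $\mA$ be the matrix with rows $\ha_r^\T$, and let $\Pi$ project onto the kernel of $\mA$.

These $3Mk$ projections converge strongly.
To see this, take one GOE matrix $Z_i$ of size $n+m$ for each piece $i$.
Let $Y_0$ project onto the first $n$ coordinates, and $Y_i$ onto the coordinates $n+r$ with $r$ in piece $i$.
These projections are mutually orthogonal, sum to the identity, and have positive limiting traces, so they converge strongly.
On the range of $Y_0$, the matrices $Y_0Z_iY_iZ_iY_0$ are independent Wishart matrices.
Their nonzero eigenvalues stay away from zero, since $p<1$.
Their kernel projections have the joint law of the $\Pi$'s, and with high probability they are a fixed continuous function of these matrices.
Lemma \ref{lem-strong} and polynomial approximation give the claim, and Lemma \ref{lem-free} identifies the limit as free projections of trace $1-p$.
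A faithful trace determines the norm.
So if $\Pi_1,\ldots,\Pi_J$ belong to the successive pieces of $v$, then $\|\Pi_J\cdots\Pi_1\|\to\|\sP_{V_L}\|$ in probability.

Let $\mS$ be the strictly lower triangular part of $\mA\mA^\T$, and let $X$ be the ordered product of the $\mP_r$ over the piece.
Then
$$
X=\mI-\mA^\T(\mI+\mS)^{-1}\mA,\qquad\Pi=\mI-\mA^\T(\mI+\mS+\mS^\T)^{-1}\mA.
$$
By Lemma \ref{lem-window}, with high probability $E=X-\Pi=\Pi^\perp E\Pi^\perp$ has norm at most $C\sqrt p\le1/2$ for every piece.
Hence $\|\vf\|^2-\|X\vf\|^2\ge\frac34\|\Pi^\perp\vf\|^2$ for all $\vf$, and
$$
\sum_j\|\Pi_j^\perp X_{j-1}\cdots X_1\vf\|^2\le\tfrac43\|\vf\|^2 .
$$
Now \eqref{tele} gives $\|\mQ_v-\Pi_J\cdots\Pi_1\|\le C\sqrt p$. \qed

\subsection{Proof of Lemma \ref{lem-sparse}}\label{app-sparse}

Let $\mS$ be strictly lower triangular with $S_{ts}=\ha_{w_t}^\T\ha_{w_s}$.
Run \eqref{error} from zero with an arbitrary unit vector $\bm\kappa$.
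The state at time $t$ is $\sum_{s\le t}\lambda_s\ha_{w_s}$, where $\bm\lambda=\bm\kappa-{\bf u}$ and ${\bf u}=\mS\bm\lambda$.
Thus $\bm\lambda=(\mI+\mS)^{-1}\bm\kappa$ and $\bm\Phi=\mI-(\mI+\mS)^{-1}$.
By \eqref{energy}, all states have norm at most $1$, and $\|\bm\lambda\|\le2$.

Take a second family of unit vectors $\ha_r'$, with matrices $\mS'$ and $\bm\Phi'$, and a unit vector $\bm\xi$.
The same argument in reversed time shows that $\bm\mu=(\mI+\mS'^{\T})^{-1}\bm\xi$ satisfies $\|\bm\mu\|\le2$ and $\|\sum_{t>s}\mu_t\ha'_{w_t}\|\le1$.
With $\vd_r=\ha_r-\ha_r'$, we have
\begin{align*}
\bm\xi^\T(\bm\Phi-\bm\Phi')\bm\kappa&=\bm\mu^\T(\mS-\mS')\bm\lambda\\
&=\sum_t\mu_t\vd_{w_t}^\T\sum_{s<t}\lambda_s\ha_{w_s}+\sum_s\lambda_s\vd_{w_s}^\T\sum_{t>s}\mu_t\ha_{w_t}'
\le4\Big(\sum_t\|\vd_{w_t}\|^2\Big)^{1/2}.
\end{align*}
Each letter occurs at most $L$ times.
So $\bm\xi^\T\bm\Phi\bm\kappa$ is a $4\sqrt L$-Lipschitz function on a product of unit spheres in $\mathbb R^n$.
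By concentration on such products \cite{led}, it differs from its mean by more than $x$ with probability at most $2\exp(-cnx^2/L)$.

Take $x=10^{-L-1}/2$.
Apply a union bound over the at most $(3\e L/\delta)^{\delta n}$ sets $\mathcal I$ and the $81^{\delta n}$ pairs from a $1/4$-net of the unit sphere of $\mathbb R^{\mathcal I}$.
This proves the lemma when $\delta$ is small enough in terms of $L$. \qed

\begin{thebibliography}{99}

\bibitem{wei} K.~Wei, ``Solving systems of phaseless equations via Kaczmarz methods: A proof of concept study,'' \emph{Inverse Problems}, vol.~31, 125008, 2015.

\bibitem{lgl} G.~Li, Y.~Gu, and Y.~M. Lu, ``Phase retrieval using iterative projections: Dynamics in the large systems limit,'' in \emph{Proc. 53rd Allerton Conference}, 2015, pp.~1114--1118.

\bibitem{ljg} G.~Li, Y.~Jiao, and Y.~Gu, ``Linear convergence of an iterative phase retrieval algorithm with data reuse,'' arXiv:1712.01712, 2017.

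\bibitem{tv} Y.~S. Tan and R.~Vershynin, ``Phase retrieval via randomized Kaczmarz: Theoretical guarantees,'' arXiv:1706.09993, 2017.

\bibitem{jg} H.~Jeong and C.~S. G\"unt\"urk, ``Convergence of the randomized Kaczmarz method for phase retrieval,'' arXiv:1706.10291, 2017.

\bibitem{paq} C.~Paquette, K.~Lee, F.~Pedregosa, and E.~Paquette, ``SGD in the large: Average-case analysis, asymptotics, and stepsize criticality,'' in \emph{Proc. COLT}, 2021.

\bibitem{fw} Z.~Fan and L.~Wang, ``High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models,'' arXiv:2601.21093, 2026.

\bibitem{desa} C.~De~Sa, T.~D. Ahle, Y.~Bulatov, and C.~R\'e, ``Stochastic optimization under power-law spectra: Tight bounds and shuffling analysis,'' arXiv:2609.36271, 2026.

\bibitem{raj} S.~Rajput, K.~Lee, and D.~Papailiopoulos, ``Permutation-based SGD: Is random optimal?'' arXiv:2102.09718, 2021.

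\bibitem{ngu} L.~M. Nguyen, D.~T. Phan, and J.~Kalagnanam, ``Learning to shuffle: Block reshuffling and reversal schemes for stochastic optimization,'' arXiv:2604.00260, 2026.

\bibitem{dym} J.~Dymara, ``Thin buildings,'' \emph{Geometry \& Topology}, vol.~10, pp.~667--694, 2006.

\bibitem{gar} {\L}.~Garncarek, ``Factoriality of Hecke--von Neumann algebras of right-angled Coxeter groups,'' \emph{J. Funct. Anal.}, vol.~270, pp.~1202--1219, 2016.

\bibitem{dr} P.~Diaconis and A.~Ram, ``Analysis of systematic scan Metropolis algorithms using Iwahori--Hecke algebra techniques,'' \emph{Michigan Math. J.}, vol.~48, pp.~157--190, 2000.

\bibitem{pw} Y.~Peres and P.~Winkler, ``Can extra updates delay mixing?'' \emph{Comm. Math. Phys.}, vol.~323, pp.~1007--1016, 2013.

\bibitem{haa} U.~Haagerup, ``An example of a non nuclear $C^*$-algebra, which has the metric approximation property,'' \emph{Invent. Math.}, vol.~50, pp.~279--293, 1979.

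\bibitem{cc} Y.~Chen and E.~Cand\`es, ``Solving random quadratic systems of equations is nearly as easy as solving linear systems,'' in \emph{Advances in Neural Information Processing Systems}, 2015, pp.~739--747.

\bibitem{ns} A.~Nica and R.~Speicher, \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.

\bibitem{vdn} D.~Voiculescu, K.~Dykema, and A.~Nica, \emph{Free Random Variables}. American Mathematical Society, 1992.

\bibitem{cs} B.~Collins and P.~\'Sniady, ``Integration with respect to the Haar measure on unitary, orthogonal and symplectic group,'' \emph{Comm. Math. Phys.}, vol.~264, pp.~773--795, 2006.

\bibitem{ver} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{fsw} Z.~Fan, Y.~Sun, and Z.~Wang, ``Principal components in linear mixed models with general bulk,'' \emph{Ann. Statist.}, vol.~49, 2021; arXiv:1903.09592.

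\bibitem{led} M.~Ledoux, \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\end{thebibliography}

\end{document}
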